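\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Worst-Case Thresholds on Feedback and Dark Counts for Linear-Optical Detection of Coherent States at the Helstrom Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much feedback and how little detector noise a receiver needs to discriminate any $M$ coherent states at nearly the Helstrom error exponent. Receivers use passive linear optics, unconstrained displacements and photon counting in $L$ adaptive rounds, with normalized dark count rate $r$. We take the high-photon-number exponent, then its worst case over constellations on any number of modes, and then let $M\to\infty$. Fix $\delta\in(0,1)$ and put $L^\star=\log M/(2\log\log M)$. The guaranteed fraction of the Helstrom exponent tends to $1$ if $L\geq(1+\delta)L^\star$ and $r\leq\exp(-M^{1+\delta})$. It is at most $1/2+o(1)$ if $L\leq(1-\delta)L^\star$ or $r\geq\exp(-M^{1-\delta})$, and $1/2$ is achievable whenever $L\to\infty$ and $r\to0$. Without feedback the fraction tends to the heterodyne value $1/4$, and phase-shift keying is asymptotically a worst case. The previously known general receiver needs a number of rounds linear in $M$.
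\end{abstract}

\section{Introduction}
\label{sec:intro}

Distinct coherent states are never orthogonal, so every optical receiver makes errors. The smallest error probability that quantum mechanics permits is the Helstrom limit~\cite{helstrom}. For bright signals it decays exponentially in the photon number, with an exponent equal to the squared minimum distance of the constellation. Heterodyne detection obtains a quarter of this exponent~\cite{nair}, a loss of $6$~dB.

Displacement, photon counting and feedback can recover this loss. For two states this goes back to Kennedy~\cite{kennedy} and Dolinar~\cite{dolinar}, and for quaternary phase-shift keying (PSK) to Bondurant~\cite{bondurant}. Beyond two states these components need not reach the exact Helstrom error probability~\cite{nakahira}. However, Nair, Guha and Tan~\cite{nair} proved that with ideal detectors they approach its exponent for every multimode constellation. Their sequential waveform nulling receiver tests one of the $M$ hypotheses per round and obtains at least the fraction $1-(M-2)/L$ of the Helstrom exponent in $L$ rounds. With fewer than $M-2$ rounds its exponent is zero. Actual receivers have few rounds and noisy detectors~\cite{becerra,izumi}, so one would like to know how much of this idealization is necessary.

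Lo and Bloch~\cite{lobloch} cast the design of such receivers as controlled sensing~\cite{nitinawarat}. For PSK with dark counts and constrained displacements, they expressed the open-loop exponent as an optimization over mixtures of displacements, and they left causal control open. For finitely many actions with fully supported observations, the causal exponent is the value of a differential game~\cite{vijayan}. That description does not count rounds, and it excludes exact nulling. On the optical side, numerical work on weak signals suggests that receivers without feedback stop beating heterodyne detection once a PSK alphabet has more than four points~\cite{sidhu}. For three weak states, the effect of the number of rounds on mutual information is studied in~\cite{wangliu}. We know of no earlier lower bound, growing with $M$, on the number of rounds that every linear-optical receiver needs to approach the Helstrom exponent.

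We answer the question in the worst case over large constellations. Receivers may use arbitrary passive interferometers and displacements, and the photon number tends to infinity before $M$ does. The contributions are 1)~a receiver that, with sufficiently small dark counts, approaches the Helstrom exponent of every constellation in about $\log M/(2\log\log M)$ rounds; 2)~a converse showing that this number, including the factor $2$, is sharp, since with a constant fraction fewer rounds a typical random phase code loses $3$~dB; 3)~a threshold $\log(1/r)=M^{1+o(1)}$ for the dark count rate $r$, which shows that any fixed $r>0$ costs such codes at least $3$~dB asymptotically, however much feedback is used; 4)~a proof that the open-loop exponent of $M$-PSK is asymptotically the heterodyne exponent, whereas without dark counts $L$ rounds give the fraction $1-32/L$ of the Helstrom exponent for every single-mode constellation.

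Section~\ref{sec:notations} fixes notation, Section~\ref{sec:problem} defines the receivers, and Section~\ref{sec:results} states the results. Appendix~\ref{app:aux} collects three lemmas, and Appendices~\ref{app:thm} and~\ref{app:prop} contain the proofs.

\section{Notations}
\label{sec:notations}

Logarithms are natural, $\log^+u\eqdef\max\{0,\log u\}$, and $\bbI\{\cdot\}$ is an indicator. On $\bbC^S$ we write $\ip{w}{x}\eqdef w^*x$ and $\|x\|$ for the Euclidean norm. The identity matrix is $I$, and $\preceq$ is the positive semidefinite order. A standard complex Gaussian vector $g$ is circularly symmetric with $\bbE[gg^*]=I$. The relative entropy between Poisson distributions with means $y$ and $\mu$ is
\[
D(y\|\mu)\eqdef y\log(y/\mu)-y+\mu,\qquad D(0\|\mu)\eqdef\mu .
\]
The minimum distance of a finite set $\calX\subset\bbC^S$ is $d(\calX)$.

\section{Problem setting}
\label{sec:problem}

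A constellation is a set $\calX\subset\bbC^S$ of $M\geq2$ points. The transmitter draws $x$ uniformly from $\calX$ and sends the $S$-mode coherent state $|\sqrt n\,x\rangle$, where $n>0$.

Beam splitters, phase shifters and coherent references produce a product of coherent states whose amplitudes are affine in $x$. We therefore describe a detected output by a \emph{port}, that is, a function
\[
f(x)=\ip{w_f}{x}+z_f,\qquad w_f\in\bbC^S\setminus\{0\},\quad z_f\in\bbC .
\]
Its photon count is Poisson with mean $n\mu_f(x)$, where
\begin{equation}
\label{eq:rate}
\mu_f(x)\eqdef|f(x)|^2+r\|w_f\|^2/S
\end{equation}
and $r\geq0$ is the dark count rate. A \emph{round} is a finite family of ports. Its counts are independent given $x$ and the past. An \emph{$L$-round receiver} performs at most $L$ rounds, choosing each from the earlier counts, and then outputs a decision $\hat x$. Passivity means that on every record
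\begin{equation}
\label{eq:budget}
\sum_f w_fw_f^*\preceq I,
\end{equation}
where the sum is over the ports of all rounds. Any ports satisfying \eqref{eq:budget} can be realized, because a contraction is a block of a unitary matrix. For $r=0$ this model also appears in~\cite{wangliu}. A round \emph{uses the fraction $t$} of the light if its part of the sum is $\preceq tI$.

By \eqref{eq:budget}, $\sum_f\|w_f\|^2\leq S$, so the dark count means add up to at most $nr$. Our constructions use only this total. Our converses remain valid for detectors noisier than \eqref{eq:rate}.

The model of~\cite{lobloch} is the case $S=1$, $n=\alpha^2$, $r=1/R_{\mathrm{SN}}$, in which a slice of duration $\Delta$ with displacement $\alpha v$ is the port $\sqrt\Delta(x+v)$. An open-loop policy is a one-round receiver, whatever its number of slices. A causal policy with $N$ slices is an $N$-round receiver. We impose no peak or energy constraint on displacements, and we do not allow squeezing.

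Let $P_{\mathrm e}^\star(n)$ be the infimum of the error probability $P_{\mathrm e}$ over $L$-round receivers. The receiver may depend on $n$, and $L=\infty$ means any finite number of rounds. Randomization does not lower the infimum, since the best seed can be fixed. Define
\[
\beta(\calX,L,r)\eqdef\liminf_{n\to\infty}-\frac1n\log P_{\mathrm e}^\star(n).
\]
Our upper bounds also hold for the limit superior. The exponent is nondecreasing in $L$. It is nonincreasing in $r$, because a receiver can add dark counts itself. It scales as $\beta(c\calX,L,c^2r)=c^2\beta(\calX,L,r)$, and it is at most the Helstrom exponent $d(\calX)^2$~\cite{nair}. The fraction of the Helstrom exponent that can be guaranteed is thus
\[
\rho(M,L,r)\eqdef\inf\{\beta(\calX,L,r):\ S\geq1,\ \calX\subset\bbC^S,\ |\calX|=M,\ d(\calX)=1\}\leq1 .
\]

We also use heterodyne rounds. With the fraction $t$, such a round returns $Y=x+g/\sqrt{nt}$ with $g$ standard complex Gaussian, so that for fixed $\calX$
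\begin{equation}
\label{eq:het}
\bbP_x\{\|Y-x\|\geq u\}=\exp(-ntu^2+o(n)).
\end{equation}
Allowing these rounds does not change $P_{\mathrm e}^\star(n)$. Indeed, take the ports $\sqrt{t/2}\,x_j+Z$ and $\sqrt{t/2}\,x_j+iZ$ for $1\leq j\leq S$, add an independent uniform variable on $[0,1]$ to each count, and center and rescale. As $Z\to\infty$ with $n$ fixed, the local limit theorem gives convergence to $Y$ in total variation for each $x\in\calX$.

\section{Main results}
\label{sec:results}

\subsection{Theoretical results}

\begin{theorem}
\label{thm:main}
Fix $\delta\in(0,1)$ and put
\[
L^\star\eqdef\frac{\log M}{2\log\log M}.
\]
Let $M\to\infty$, with $L\in\{1,2,\ldots,\infty\}$ and $r\geq0$ allowed to depend on $M$.
\begin{enumerate}
\item If $L\geq(1+\delta)L^\star$ and $r\leq\exp(-M^{1+\delta})$, then $\rho(M,L,r)\to1$.
\item If $L\leq(1-\delta)L^\star$ or $r\geq\exp(-M^{1-\delta})$, then $\limsup\rho(M,L,r)\leq1/2$. If in addition $L\to\infty$ and $r\to0$, then $\rho(M,L,r)\to1/2$.
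\item If $L=1$, then $\rho(M,L,r)\to1/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

\begin{proposition}
\label{prop:finite}
Let $|\calX|=M$, $d(\calX)=1$ and $L<\infty$. There is a quantity $\epsilon_L(r)$, depending only on $L$ and $r$, with $\epsilon_L(r)\to\epsilon_L(0)=0$ as $r\to0$, such that the following hold.
\begin{enumerate}
\item $\beta(\calX,L,0)\geq1-(\log M)/L-2/\sqrt L$.
\item $\beta(\calX,L,r)\geq1/2-2/\lfloor L^{1/3}\rfloor-\epsilon_L(r)$.
\item If $S=1$, then $\beta(\calX,L,r)\geq1-32/L-\epsilon_L(r)$.
\item If $\calX$ is single-mode $M$-PSK with equally spaced phases, then for every $r\geq0$
\[
1/4\leq\beta(\calX,1,r)\leq1/4+O((\log M)/M),
\]
with an absolute implied constant.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

\subsection{Discussion and examples}

The threshold $L^\star$ says that a round can shrink the list of candidates by a factor of about $(\log M)^2$. One factor $\log M$ arises because a single port can null that many hypotheses exactly. The other arises because such ports can be made about $\log M$ times brighter, under a given hypothesis, than ordinary nulling guarantees. The converse shows that nothing substantially better is possible. It holds with probability tending to one for codes of $M$ words with independent uniform phases on $\lceil\log M\log\log M\rceil$ modes.

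The estimates behind Theorem~\ref{thm:main} converge slowly in $M$, and its receiver uses many ports per round. Proposition~\ref{prop:finite} is more useful at finite sizes. For $M=2^{20}$ and ideal detectors, part~1 guarantees $92\%$ of the Helstrom exponent in $1000$ rounds, where the bound of~\cite{nair} needs more than $10^7$. That receiver uses only on--off detection and displacements that null constellation points. For PSK it therefore meets the constraints $R_{\mathrm{CA}}=R_{\mathrm{CE}}=1$ of~\cite{lobloch}. Part~4 bounds the open-loop exponent of~\cite{lobloch} under every choice of constraints. Together with part~3, it shows that for large PSK alphabets the whole $6$~dB advantage of these receivers comes from feedback.

Several ingredients are borrowed. Nulling candidates one at a time is the method of~\cite{bondurant,nair}, and mixing displacements within a round is the open-loop policy of~\cite{lobloch}. Shrinking a list before resolving it is familiar from feedback coding~\cite{berlekamp}. Lemma~\ref{lem:com} is the usual change of measure, as used in~\cite{nitinawarat,lobloch}. The main new steps are the ports and the potential in Claims~1--4, and the auxiliary experiment in the converse.

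\appendices

\section{Auxiliary Results}
\label{app:aux}

A round \emph{tests} a list $A\subset\calX$ with threshold $\theta$ as follows. It rejects $a\in A$ if the ports that vanish at $a$ register more than $n\theta$ photons in total. For $B\subset A$ and $x\in\calX$, define the \emph{cost}
\[
c_x(B)\eqdef\sum_f|f(x)|^2\,\bbI\{f\text{ vanishes at some point of }B\},
\]
where the sum is over the ports of the round.

\begin{lemma}
\label{lem:test}
Suppose that $\theta|A|\leq\nu<1$ and $\theta\log(\theta/(er))\geq1$, or else that $r=\theta=\nu=0$. Under hypothesis $x$, the round rejects $x$ with probability at most $e^{-n}$, and
\[
\bbP_x\{\text{no point of $B$ is rejected}\}\leq\exp\big(-n[(1-\nu)c_x(B)-\nu\log(1/\nu)]\big).
\]
\end{lemma}
\begin{proof}
The case $r=\theta=\nu=0$ is immediate. Otherwise, the ports vanishing at $x$ have a total count that is Poisson with mean at most $nr$. It exceeds $n\theta$ with probability at most $(er/\theta)^{n\theta}\leq e^{-n}$.

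The total count $N$ of the ports vanishing somewhere on $B$ is Poisson with mean at least $nc_x(B)$. If no point of $B$ is rejected, then $N\leq n\nu$. This has probability at most $\nu^{-n\nu}\bbE[\nu^N]\leq\nu^{-n\nu}e^{-n(1-\nu)c_x(B)}$.
\end{proof}

Each receiver constructed below retains only the lists and rejections produced by its rounds. For fixed $\calX$ there are finitely many such reduced records, and their number does not depend on $n$. The probability of a record is bounded by multiplying the bounds from Lemma~\ref{lem:test} and \eqref{eq:het}. To bound $\beta$ from below, it therefore suffices to bound the sum of the exponents on each record that ends in an error. Records on which the true point is rejected have exponent at least $1$.

To \emph{null $a$ with the fraction $t$} is to use the $S$ ports $\sqrt t\,(x_j-a_j)$. They all vanish at $a$, and their intensities $|f(x)|^2$ sum to $t\|x-a\|^2$.

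\begin{lemma}
\label{lem:parallel}
Let $d(\calX)=1$. Starting from a list of $K$ points, there is a sequence of $L$ tests, using the fraction $\tau$ in total, and a decision rule with the following property. If a listed point $x$ is never rejected but is not the decision, then the costs $c_x(B)$ of the successive surviving lists $B$ sum to at least
\[
\tau\big(1-(\log K)/L-2/\sqrt L\big).
\]
\end{lemma}
\begin{proof}
Order the points and put $t=\tau/L$. If the current list $A$ has more than $\sqrt L$ points, null each of them with the fraction $t/|A|$ in one round. Otherwise null only the first point of $A$, with the fraction $t$. At the end, decide the first surviving point.

A round of the first kind with surviving list $B$ has
\[
c_x(B)\geq t\,\frac{|B|-1}{|A|}\geq t\Big(1-\log\frac{|A|}{|B|}-\frac1{\sqrt L}\Big).
\]
The logarithms sum to at most $\log K$. In a round of the second kind the nulled point is not $x$, since otherwise $x$ would remain first and be decided. Such a round costs at least $t$ unless the nulled point is rejected, which happens at most $\sqrt L$ times. Summing over the rounds gives the bound.
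\end{proof}

For the converses, we feed a receiver with artificial counts.

\begin{lemma}
\label{lem:com}
Fix a deterministic receiver and $x\in\calX$. Let $\bbQ$ be the law of the record when the counts of each round are conditionally independent Poisson variables with means $ny_f$, where $y_f$ is determined by the earlier counts. Suppose that on every record $y_f=0$ whenever $\mu_f(x)=0$, and $\sum_fy_f\log^2(y_f/\mu_f(x))\leq V$. Put $C_x\eqdef\sum_fD(y_f\|\mu_f(x))$. Then for every $b\geq0$,
\[
\bbP_x\{\hat x\neq x\}\geq e^{-nb-n^{2/3}}\big(\bbQ\{\hat x\neq x,\ C_x\leq b\}-Vn^{-1/3}\big).
\]
\end{lemma}
\begin{proof}
With $N_f$ the count of port $f$, we have $\bbQ$-almost surely
\[
\log\frac{\mathrm d\bbQ}{\mathrm d\bbP_x}-nC_x=\sum_{f:\,y_f>0}(N_f-ny_f)\log\frac{y_f}{\mu_f(x)} .
\]
The right side is a sum of martingale differences with total variance at most $nV$. By Chebyshev's inequality it exceeds $n^{2/3}$ with probability at most $Vn^{-1/3}$. On the remaining records with $C_x\leq b$, the likelihood ratio is at most $e^{nb+n^{2/3}}$.
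\end{proof}

For $a\geq0$ and $b>0$ we will use
\begin{align}
a^2\log^2(a^2/b^2)&\leq4(a-b)^2\big(1+\log^+(a/b)\big)^2,\label{eq:var}\\
D(a^2\|b^2)&\leq(a-b)^2\big(3+2\log^+(a/b)\big).\label{eq:div}
\end{align}
Both follow from $a|\log(a/b)|\leq|a-b|(1+\log^+(a/b))$, a consequence of $\log u\leq u-1$ that is also used in~\cite{wangliu}. For \eqref{eq:div}, note first that
\[
D(a^2\|b^2)=(a-b)^2+2a\,[a\log(a/b)-(a-b)]\leq(a-b)^2+2a(a-b)\log(a/b).
\]

\section{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

Write $\ell\eqdef\log M$ and $\lambda\eqdef\log\ell$, so that $L^\star=\ell/(2\lambda)$. Throughout, $M$ is sufficiently large and $o(1)$ refers to $M\to\infty$, uniformly in the constellation and the receiver. We prove part~1 first and then the converse in part~2. The remaining assertions follow from Proposition~\ref{prop:finite}, whose proof does not use this appendix.

\subsection{Achievability}

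Let $d(\calX)=1$ and $r\leq\exp(-M^{1+\delta})$. All tests use $\nu=M^{-\delta/2}$ and $\theta=\nu/M$, which satisfy the conditions of Lemma~\ref{lem:test}. Put
\[
h\eqdef\ell/\lambda^2,\qquad k\eqdef\lfloor\ell/\lambda^3\rfloor,\qquad G\eqdef\lceil5\lambda\rceil^k,\qquad q\eqdef\lambda^3/k .
\]
Note that $k=o(h)$ and $\log G=o(h)$.

The receiver has three stages. The first confines the candidates to a ball, the second reduces their number below $e^h$, and the third decides among those left.

\emph{Stage 1.} Heterodyne the fraction $4/\lambda^2$, and let $A_0$ be the set of points of $\calX$ within distance $\lambda/2$ of $Y$. By \eqref{eq:het}, the event that $A_0$ misses the true point has exponent at least $1$. Move the origin to a point of $A_0$, which affects only the constants $z_f$. Then $\|x\|\leq\lambda$ for all $x\in A_0$.

Call a sequence $x_1,\ldots,x_k$ in $A_0$ \emph{spread} if each $x_i$ is at distance at least $1/4$ from the complex span of its predecessors.

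\textbf{Claim 1:} At most $G^2$ points of $A_0$ are at distance less than $1/4$ from a given subspace of dimension at most $k$. Moreover, if $x_1,\ldots,x_k$ is spread and $e_1,\ldots,e_k\in\bbC$ satisfy $|e_i|\leq1/G$, then there is a vector $v$ with $\|v\|\leq1/\lambda$ and $\ip{v}{x_i}=e_i$ for all $i$.

\textbf{Proof 1:} The projections of the points onto the subspace are $1/2$-separated and have norm at most $\lambda$. Comparing volumes bounds their number by $(4\lambda+1)^{2k}\leq G^2$.

Start from $v_0=0$. Obtain $v_i$ from $v_{i-1}$ by adding a multiple of the component of $x_i$ orthogonal to its predecessors, chosen so that $\ip{v_i}{x_i}=e_i$. This preserves the earlier equations, and
\[
\|v_i\|\leq\|v_{i-1}\|+4\big(1/G+\lambda\|v_{i-1}\|\big).
\]
Hence $\|v_k\|\leq(1+4\lambda)^k/(\lambda G)\leq1/\lambda$. \hfill$\square$

Partition the annulus $\{\zeta\in\bbC:\sqrt k\leq|\zeta|\leq\ell\}$ into at most $G^3$ cells of diameter at most $1/G$, using a square grid. Mark a point $\zeta_\sigma$ in each cell $\sigma$. For $A\subset A_0$ and $g\in\bbC^S$, let
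\[
A(g,\sigma)\eqdef\{x\in A:\ip{g}{x}\in\sigma\},\qquad
Z_g(A)\eqdef\sum_{\sigma:\,|A(g,\sigma)|\geq G^3}|A(g,\sigma)|^{1/2}.
\]
The cells in this sum are called \emph{heavy}. The potential $Z_g(A)$ is nondecreasing in $A$, and it is either $0$ or at least $1$. By the Cauchy--Schwarz inequality it is at most $(G^3M)^{1/2}$. From now on $g$ is standard complex Gaussian.

\textbf{Claim 2:} If $|A|\geq e^h$, then $\bbP\{Z_g(A)>0\}\geq1/2$.

\textbf{Proof 2:} We use two standard facts about centered, jointly Gaussian real variables $\xi_1,\ldots,\xi_N$~\cite{blm,vershynin}. Sudakov's inequality says that $\bbE\max_i\xi_i\geq ca\sqrt{\log N}$, for an absolute $c>0$, if $\bbE(\xi_i-\xi_j)^2\geq a^2$ for all $i\neq j$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}(\max_i\xi_i)\leq\max_i\operatorname{Var}\xi_i$.

Since $\log G=o(h)$, the set $A$ contains $2G^6$ disjoint groups of at least $e^{h/2}$ points each. On each group, the maximum of $\operatorname{Re}\ip{g}{x}$ has mean at least $c\sqrt h/2\geq2\sqrt k$ and variance at most $\lambda^2$. It is therefore below $\sqrt k$ with probability at most $\lambda^2/k=o(1)$. By Markov's inequality, with probability $1-o(1)$ at least half of the groups contain a point with $|\ip{g}{x}|\geq\sqrt k$. Also,
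\[
\bbP\Big\{\max_{x\in A}|\ip{g}{x}|>\ell\Big\}\leq Me^{-\ell^2/\lambda^2}=o(1).
\]
So with probability $1-o(1)$ at least $G^6$ points of $A$ are mapped into the annulus, and then some cell is heavy. \hfill$\square$

\textbf{Claim 3:} For each $A\subset A_0$ there is a round, using the fraction $1/\ell$, such that every $B\subset A$ satisfies at least one of
\begin{gather}
c_x(B)\geq\frac{\lambda^3}{64\,\ell}\quad\text{for all }x\in A_0,\label{eq:slow}\\
\bbE\Big[\frac{Z_g(B)}{Z_g(A)}\,\bbI\{Z_g(A)>0\}\Big]\leq2q.\label{eq:fast}
\end{gather}

\textbf{Proof 3:} We first build a single random port. Draw $g$, and produce no port if $Z_g(A)=0$. Otherwise draw a heavy cell $\sigma$ with probability $|A(g,\sigma)|^{1/2}/Z_g(A)$. Then draw $x_1,\ldots,x_k$ independently and uniformly from $A(g,\sigma)$, and produce no port if this sequence is not spread. By Claim~1, the latter failure has probability at most $kG^2/G^3=k/G$.

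For a spread sequence, take $v$ from Claim~1 with $e_i=\zeta_\sigma-\ip{g}{x_i}$, and put
\[
f(x)\eqdef\tfrac12\big(\ip{g+v}{x}-\zeta_\sigma\big).
\]
This port vanishes at all of $x_1,\ldots,x_k$. Counting an absent port as zero, we have
\[
\bbE[w_fw_f^*]\preceq\tfrac12\big(\bbE[gg^*]+I\big)=I .
\]
For $x\in A_0$ we have $|\ip{v}{x}|\leq1$. Hence $|f(x)|\geq\sqrt k/4$ unless $|\ip{g}{x}|>\sqrt k/3$, an event of probability at most $e^{-k/(9\lambda^2)}$.

Fix $B\subset A$. Let $p\eqdef|B(g,\sigma)|/|A(g,\sigma)|$, with $p\eqdef0$ if $Z_g(A)=0$, and let $H\eqdef\bbE\min\{1,kp\}$.

Suppose first that $H\geq q$. Some $x_i$ belongs to $B$ with probability $\bbE[1-(1-p)^k]\geq H/2$. Therefore, for every $x\in A_0$,
\begin{equation}
\label{eq:gain}
\bbE\big[|f(x)|^2\,\bbI\{f\text{ vanishes at some point of }B\}\big]
\geq\frac k{16}\Big(\frac q2-\frac kG-e^{-k/(9\lambda^2)}\Big)\geq\frac{\lambda^3}{64}.
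\end{equation}

Suppose instead that $H<q$. A cell that is heavy for $B$ is heavy for $A$, so the left side of \eqref{eq:fast} is at most
\[
\bbE\sqrt p\leq\bbP\{kp\geq1\}+\big(\bbE[p\,\bbI\{kp<1\}]\big)^{1/2}\leq H+\sqrt{H/k}\leq2q .
\]

It remains to replace the random port by finitely many. The matrix $w_fw_f^*$ and the integrands of \eqref{eq:gain}, for all $x$ and $B$, form an integrable random vector of finite dimension. Its mean lies in the convex hull of its values. So the mean equals that of a finite mixture of ports $f_j$, with weights $p_j$ summing to at most $1$. The round with ports $\sqrt{p_j/\ell}\,f_j$ uses the fraction $1/\ell$ and satisfies \eqref{eq:slow} whenever $H\geq q$. \hfill$\square$

\emph{Stage 2.} While the current list has at least $e^h$ points, test it with its round from Claim~3 and delete the rejected points. Allow at most $L_2\eqdef\lfloor(1+\delta/2)L^\star\rfloor$ rounds, which use at most the fraction $1/\lambda$. If the list still has at least $e^h$ points, stop with an arbitrary decision.

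\textbf{Claim 4:} Let $A_0\supset A_1\supset\cdots\supset A_{L_2}$ be a sequence of lists in Stage~2 with $|A_{L_2}|\geq e^h$. Its total cost is at least $1$ for every $x\in A_0$.

\textbf{Proof 4:} The sequence is fixed here, and $g$ is only an auxiliary variable. By Claim~2, the event $\Omega\eqdef\{Z_g(A_{L_2})>0\}$ has probability at least $1/2$. The numbers
\[
\Phi_t\eqdef\bbE[\log Z_g(A_t)\mid\Omega]
\]
are nonincreasing in $t$ and lie in $[0,(\ell+3\log G)/2]$.

If round $t$ satisfies \eqref{eq:fast}, then $\bbE[Z_g(A_t)/Z_g(A_{t-1})\mid\Omega]\leq4q$. Jensen's inequality gives
\[
\Phi_{t-1}-\Phi_t\geq\log\frac1{4q}=(1-o(1))\lambda .
\]
So at most $(1+o(1))\ell/(2\lambda)=(1+o(1))L^\star$ rounds satisfy \eqref{eq:fast}. The others number at least $(\delta/2-o(1))L^\star$ and satisfy \eqref{eq:slow}. Their costs sum to at least $(\delta-o(1))\lambda^2/256\geq1$. \hfill$\square$

\emph{Stage 3.} Apply Lemma~\ref{lem:parallel} to the remaining list, with $L_3\eqdef\lfloor\delta L^\star/3\rfloor$ rounds and $\tau=1-2/\lambda$. If the true point is listed and never rejected, an error in this stage has cost at least
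\[
(1-2/\lambda)\big(1-h/L_3-2/\sqrt{L_3}\big)=1-o(1).
\]

The three stages use at most the fraction $4/\lambda^2+1/\lambda+\tau\leq1$ and at most $1+L_2+L_3\leq(1+\delta)L^\star$ rounds. On every erroneous record, either $A_0$ misses the true point, or the true point is rejected, or the total cost is at least $1-o(1)$. Lemma~\ref{lem:test} now yields
\[
\beta(\calX,L,r)\geq(1-\nu)(1-o(1))-2L^\star\nu\log(1/\nu)=1-o(1).
\]
No estimate depends on $S$ or on $\calX$, and $\rho\leq1$. This proves part~1.

\subsection{Converse}

By monotonicity in $L$ and $r$, it suffices to treat two cases:
\begin{itemize}
\item Case 1: $r=0$ and $L=L_0\eqdef\lfloor(1-\delta)L^\star\rfloor$;
\item Case 2: $r=\exp(-M^{1-\delta})$ and $L=\infty$.
\end{itemize}

Put $S\eqdef\lceil\ell\lambda\rceil$. Let $\gamma$ be the law of the unit vector $S^{-1/2}(e^{i\phi_1},\ldots,e^{i\phi_S})$ with independent uniform phases. Draw the $M$ points of $\calX$ independently from $\gamma$.

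Define $K_0\eqdef M$ and $K_t\eqdef\lfloor K_{t-1}/(\lambda S^2)\rfloor$. Since $\log(2\lambda S^2)=(2+o(1))\lambda$, we have $K_{L_0}\geq M^{\delta/2}\geq S^{12}$. Let $A_0\eqdef\calX$, and for $1\leq t\leq L_0$ let $A_t$ be a uniformly random subset of $A_{t-1}$ of size $K_t$.

The \emph{exceptional set} of a port is
\[
E_f\eqdef\{x\in\calX:|f(x)|\leq e^{-S}\|w_f\|\}.
\]
Call $A\subset\calX$ \emph{representative} if, for every port $f$ and every $s\geq0$, the proportion of points of $A$ with $|f|\leq s$ differs from $\gamma\{|f|\leq s\}$ by at most $S^{-3}$.

\textbf{Claim 5:} With probability $1-o(1)$, the code $\calX$ has the following properties.
\begin{enumerate}
\item[(a)] $d(\calX)^2\geq2-6/\sqrt\lambda$.
\item[(b)] $|E_f|\leq4S$ for every port $f$.
\item[(c)] Given $\calX$, the sets $A_0,\ldots,A_{L_0}$ are all representative with probability at least $1-S^{-1/2}$. In particular, $\calX$ is representative.
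\end{enumerate}

\textbf{Proof 5:} For two independent words, $\operatorname{Re}\ip{x}{x'}$ is an average of $S$ independent centered variables in $[-1,1]$. By Hoeffding's inequality it exceeds $3/\sqrt\lambda$ with probability at most $e^{-9\ell/2}$. A union bound over pairs gives (a).

For (b), put $\eta=e^{-S}$ and normalize $\|w_f\|=1$. If $E_f$ is nonempty, then $|z_f|\leq2$. The set of such pairs $(w_f,z_f)$ contains an $\eta$-net of size at most $(7/\eta)^{2S+2}$. The net port $f'$ nearest to $f$ satisfies $|f'|\leq3\eta$ on $E_f$.

For a fixed net port $f'$, condition on all phases except the one at the largest coordinate of $w_{f'}$. Then $f'(x)$ is uniform on a circle of radius at least $1/S$, so $\gamma\{|f'|\leq3\eta\}\leq3\eta S$. As $\ell=o(S)$, property (b) fails with probability at most
\[
(7/\eta)^{2S+2}(3\eta SM)^{4S}=\exp\big(-(2-o(1))S^2\big).
\]

For (c), the sets $\{|f|\leq s\}$ have the form $\{P\leq0\}$ for real polynomials $P$ of degree at most two in $2S$ variables. They therefore have Vapnik--Chervonenkis dimension $O(S^2)$. For a class of dimension $v$ and $K$ independent samples, the largest deviation between empirical and true probabilities has expectation $O(\sqrt{v/K})$~\cite[Sec.~8.3]{vershynin}. Unconditionally, $A_t$ consists of $K_t\geq S^{12}$ independent samples from $\gamma$. By Markov's inequality it fails to be representative with probability $O(S^{-2})$. Since $L_0<S$, some $A_t$ fails with probability $O(1/S)$. Markov's inequality, applied to the conditional probability given $\calX$, proves (c). \hfill$\square$

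Fix a code with these properties. We will show the receiver, in most ports, the counts that a vacuum input would produce. Without dark counts, their divergence from hypothesis $x$ is
\[
\varphi_f(x)\eqdef D\big(|z_f|^2\,\big\|\,|f(x)|^2\big).
\]

\textbf{Claim 6:} If $A$ is representative, then for every port $f$,
\[
\frac1{|A|}\sum_{x\in A\setminus E_f}\varphi_f(x)\leq\frac{\|w_f\|^2}{S}\Big(1+\frac6S\Big).
\]

\textbf{Proof 6:} We have $\bbE_\gamma|f|^2=|z_f|^2+\|w_f\|^2/S$. The law $\gamma$ is invariant under $x\mapsto e^{i\phi}x$, and the mean of $\log|z+e^{i\phi}u|$ over $\phi$ is $\log\max\{|z|,|u|\}$. Thus $\bbE_\gamma\log|f|\geq\log|z_f|$, and hence
\[
\bbE_\gamma\varphi_f\leq\|w_f\|^2/S .
\]

For $x\in\calX\setminus E_f$, the numbers $a=|z_f|$ and $b=|f(x)|$ satisfy
\begin{equation}
\label{eq:ratio}
|a-b|\leq|\ip{w_f}{x}|\leq\|w_f\|,\qquad a/b\leq1+e^S .
\end{equation}
So \eqref{eq:div} gives $\varphi_f(x)\leq3S\|w_f\|^2$.

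Since $D(y\|\mu)$ is convex in $\mu$, each set $\{\varphi_f\leq s\}$ is a set on which $|f|$ lies in an interval. Its proportion in $A$ is therefore within $2S^{-3}$ of its $\gamma$-measure. Integrating the proportion of $\{\varphi_f>s\}$ over $0\leq s\leq3S\|w_f\|^2$ proves the claim. \hfill$\square$

Fix $n$ and a deterministic receiver. In each case we define an auxiliary experiment $\bbQ$ that generates a point $x$ and a record.

\emph{Case 1.} Draw the chain $A_1,\ldots,A_{L_0}$, and draw $x$ uniformly from $A_{L_0}$. Generate the counts from the chain alone, giving a port $f$ of round $t$ the intensity
\[
y_f\eqdef|z_f|^2\,\bbI\{E_f\cap A_t=\emptyset\}.
\]
As $x\in A_t$, either $y_f=0$ or $x\notin E_f$. By \eqref{eq:budget}, $\sum_f|\ip{w_f}{x}|^2\leq1$. So \eqref{eq:var} and \eqref{eq:ratio} show that Lemma~\ref{lem:com} applies, for each value of the chain and of $x$, with $V=4(S+2)^2$.

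If $E_f$ is nonempty, then $|z_f|\leq2\|w_f\|$ and $|f(x)|\leq3\|w_f\|$. Therefore
\[
D(y_f\|\mu_f(x))\leq\varphi_f(x)\,\bbI\{x\notin E_f\}+9\|w_f\|^2\,\bbI\{E_f\cap A_t\neq\emptyset\}.
\]
Condition on $A_1,\ldots,A_{t-1}$ and on the counts before round $t$. This fixes the ports of round $t$. Those counts were generated without looking at $A_t,\ldots,A_{L_0}$ or $x$. Hence $A_t$ is still a uniform subset of $A_{t-1}$, and $x$ is uniform on $A_{t-1}$. By Claim~5(b), $E_f$ meets $A_t$ with probability at most $4SK_t/K_{t-1}\leq4/(\lambda S)$. If $A_{t-1}$ is representative, Claim~6 bounds the conditional mean of $D(y_f\|\mu_f(x))$ by
\[
\frac{\|w_f\|^2}{S}\Big(1+\frac6S+\frac{36}\lambda\Big).
\]
Let $C'$ be the part of $C_x$ that comes from rounds in which $A_{t-1}$ is representative. Since $\sum_f\|w_f\|^2\leq S$ on every record, this bound and Claim~5(c) give
\begin{equation}
\label{eq:mean}
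\bbE_{\bbQ}[C']\leq1+o(1),\qquad\bbQ\{C'\neq C_x\}=o(1).
\end{equation}

\emph{Case 2.} Draw $x$ uniformly from $\calX$. Independently of $x$, generate the counts with $y_f\eqdef\mu_f(0)$. The numbers $a=\sqrt{y_f}$ and $b=\sqrt{\mu_f(x)}$ satisfy
\[
|a-b|\leq|\ip{w_f}{x}|,\qquad a/b\leq1+\sqrt{S/r}.
\]
By \eqref{eq:var}, Lemma~\ref{lem:com} applies with a finite $V$ that depends only on $M$ and $\delta$. By \eqref{eq:div}, $D(y_f\|\mu_f(x))\leq2M^{1-\delta}\|w_f\|^2$ for every $x\in\calX$. We use this bound on $E_f$.

Outside $E_f$ we use $D(y_f\|\mu_f(x))\leq\varphi_f(x)$, which holds because adding independent dark counts cannot increase relative entropy. By Claims~5 and~6, the average of $D(y_f\|\mu_f(x))$ over $x\in\calX$ is at most
\[
\frac{\|w_f\|^2}{S}\Big(1+\frac6S+8S^2M^{-\delta}\Big).
\]
Thus \eqref{eq:mean} holds again, with $C'=C_x$.

\emph{Conclusion in both cases.} Given the record and, in Case~1, the chain, $x$ is uniform on at least $M^{\delta/2}$ points. Hence $\bbQ\{\hat x=x\}=o(1)$. Fix $\varepsilon\in(0,1)$. Since $C'\geq0$, Markov's inequality and \eqref{eq:mean} give
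\[
\bbQ\{\hat x\neq x,\ C_x\leq1+\varepsilon\}\geq\frac\varepsilon{1+\varepsilon}-o(1)\geq\frac\varepsilon4
\]
for large $M$. Apply Lemma~\ref{lem:com} conditionally on $x$ and the chain, and average. As $x$ is marginally uniform on $\calX$,
\[
P_{\mathrm e}\geq e^{-n(1+\varepsilon)-n^{2/3}}\big(\varepsilon/4-Vn^{-1/3}\big).
\]
This holds for every receiver and every $n$, so $\beta(\calX,L,r)\leq1+\varepsilon$. Writing $d=d(\calX)\geq1$ and rescaling, we obtain
\[
\rho(M,L,r)\leq\frac{\beta(\calX,L,rd^2)}{d^2}\leq\frac{\beta(\calX,L,r)}{d^2}\leq\frac{1+\varepsilon}{2-6/\sqrt\lambda}.
\]
Letting $M\to\infty$ and then $\varepsilon\to0$ proves the upper bound in part~2.

\subsection{The remaining assertions}

Suppose that $L\to\infty$ and $r\to0$. For each fixed $L'$, monotonicity and part~2 of Proposition~\ref{prop:finite} give $\liminf\rho(M,L,r)\geq1/2-2/\lfloor(L')^{1/3}\rfloor$. Letting $L'\to\infty$ completes part~2.

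Heterodyning all the light and deciding the nearest point has exponent at least $1/4$ whenever $d(\calX)=1$, by \eqref{eq:het}. So $\rho(M,1,r)\geq1/4$. Part~4 of Proposition~\ref{prop:finite} gives the matching upper bound, which proves part~3. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:finite}}
\label{app:prop}

\emph{Part 1.} Apply Lemma~\ref{lem:parallel} with $K=M$ and $\tau=1$, and Lemma~\ref{lem:test} with $r=\theta=\nu=0$.

\emph{Parts 2 and 3.} For $r>0$ small, put $\theta=\nu=(\log(1/r))^{-1/2}$. The conditions of Lemma~\ref{lem:test} then hold for lists of one point. Define $\epsilon_L(r)\eqdef\nu+L\nu\log(1/\nu)$ for such $r$, and $\epsilon_L(r)\eqdef1$ for larger $r$, where there is nothing to prove. For $r=0$, take $\theta=\nu=\epsilon_L(0)=0$.

\textbf{Claim 7:} Let $k,m$ be positive integers. Suppose that every closed ball containing $k+1$ points of $\calX$ has squared radius at least $\kappa>0$. Then
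\[
\beta(\calX,L,r)\geq\min\Big\{1,\frac{\kappa m}{m+k}\Big\}\Big(1-\frac{m+k}L\Big)-\epsilon_L(r).
\]

\textbf{Proof 7:} Divide the light into $L$ equal units, and proceed in blocks. A block starts with one heterodyne round on $m$ units and lists the $k$ points nearest to $Y$, or all points if $M\leq k$. The first listed point becomes the candidate. Each further round nulls the candidate with one unit and tests it alone. When the candidate is rejected, the next listed point replaces it.

When the list is exhausted, the block is complete and a new one starts. If fewer than $m$ units remain for a new block, the receiver decides arbitrarily. If the light runs out during a block, it decides the current candidate. At most $L$ rounds are used.

Consider an erroneous record on which the true point $x$ is never rejected. Then $x$ is never the candidate. Suppose there are $J$ complete blocks, and $N$ nulling rounds in total without a rejection. Counting units gives
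\[
J(m+k)+N\geq L-(m+k).
\]
In a complete block $x$ is not listed. The ball centered at $Y$ and passing through $x$ then contains $k+1$ points, so $\|Y-x\|^2\geq\kappa$. By \eqref{eq:het} this contributes the exponent $\kappa m/L$. Each of the $N$ rounds has cost at least $1/L$. By Lemma~\ref{lem:test}, the record has exponent at least
\[
(1-\nu)\,\frac{J\kappa m+N}{L}-L\nu\log(1/\nu),
\]
and the claim follows. \hfill$\square$

For any $k+1$ distinct points $x_0,\ldots,x_k$ of $\calX$ and any center $y$,
\[
\sum_i\|x_i-y\|^2\geq\frac1{k+1}\sum_{i<j}\|x_i-x_j\|^2\geq\frac k2 .
\]
So we may take $\kappa=k/(2(k+1))$. Choose $k=\lfloor L^{1/3}\rfloor$ and $m=k^2$. Part~2 is trivial for $k\leq4$. For $k>4$, the main term of Claim~7 is at least
\[
\frac12\Big(\frac k{k+1}\Big)^2\Big(1-\frac2k\Big)\geq\frac12-\frac2k .
\]

If $S=1$, a disk of radius $u$ containing $25$ points of $\calX$ satisfies $(u+1/2)^2\geq25/4$, by comparing areas. Thus $u\geq2$, and Claim~7 with $k=24$, $\kappa=4$ and $m=8$ gives part~3.

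\emph{Part 4.} The lower bound follows from \eqref{eq:het} with nearest-point decoding. For the upper bound we may take $r=0$ and rescale to the points $x_m=e^{2\pi im/M}$, so that $d=2\sin(\pi/M)$. Define
\[
\psi(a,b)\eqdef\frac{(a-b)^2}2+\frac{|a-b|^3}{2(a+b)} .
\]
For $0<a\leq b$, the inequalities between the geometric, logarithmic and arithmetic means give
\[
\frac{2(b-a)}{a+b}\leq\log\frac ba\leq\frac{b-a}{\sqrt{ab}}\leq\frac{b^2-a^2}{2ab}.
\]
Substituting these into the definition of $D$ yields
\begin{equation}
\label{eq:pair}
\max\{D(ab\|a^2),D(ab\|b^2)\}\leq\psi(a,b),\qquad ab\log^2(a/b)\leq(a-b)^2 .
\end{equation}
These bounds are symmetric in $a$ and $b$, and they remain true when one of the two is zero.

Write a port as $f(x)=\overline{w_f}(x+\zeta)$. Put $a(\phi)=|e^{i\phi}+\zeta|$ and $a_m=a(2\pi m/M)$, with indices modulo $M$. Then
\[
\int_0^{2\pi}a'(\phi)^2\,\mathrm d\phi=\int_0^{2\pi}\frac{|\zeta|^2\sin^2\phi}{1+|\zeta|^2+2|\zeta|\cos\phi}\,\mathrm d\phi=\pi\min\{1,|\zeta|^2\}.
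\]
By the Cauchy--Schwarz inequality, $\sum_m(a_m-a_{m+1})^2\leq2\pi^2/M$.

For the cubic terms, note that $|a_m-a_{m+1}|\leq d$. Let $x_{m_0}$ be a point nearest to $-\zeta$. If $m$ is at cyclic distance $j$ from $m_0$, then $a_m\geq|x_m-x_{m_0}|/2\geq jd/\pi$. Assign to each adjacent pair the larger of its two cyclic distances. This value is at least $1$, and each value is assigned at most three times. The cubic terms therefore sum to $O(d^2\log M)$. Since $\sum_f|w_f|^2\leq1$, every one-round receiver satisfies
\[
\frac1M\sum_m\sum_f\psi\big(|f(x_m)|,|f(x_{m+1})|\big)\leq b_M,
\]
where $b_M=d^2\big(1/4+O((\log M)/M)\big)$ depends only on $M$.

Choose $m$ for which the inner sum is at most $b_M$, and let $\bbQ$ have intensities $y_f=|f(x_m)||f(x_{m+1})|$. By \eqref{eq:pair} and \eqref{eq:budget}, Lemma~\ref{lem:com} applies to both $x=x_m$ and $x=x_{m+1}$, with $V=d^2$ and $C_x\leq b_M$. One of these two points has $\bbQ\{\hat x\neq x\}\geq1/2$. Hence every one-round receiver has
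\[
P_{\mathrm e}\geq\frac1M\,e^{-nb_M-n^{2/3}}\Big(\frac12-d^2n^{-1/3}\Big).
\]
So the exponent is at most $b_M$, and dividing by $d^2$ proves part~4. \hfill$\blacksquare$

\end{document}
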